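# Sharp convergence rates and limits of adaptivity for finite element approximations of the Monge–Kantorovich problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal cost of the Monge–Kantorovich problem is approximated with Lagrange elements of degree $k$ for the potential and Raviart–Thomas elements of degree $k-1$ for the flux. For bounded densities carried by two disjoint Lipschitz sets inside a compact convex subset of the domain, both approximations converge with order $2k/(k+1)$, up to logarithms, on all shape-regular meshes. No regularity of potential or flux is assumed. The order is optimal in the worst case on quasi-uniform meshes with finitely many face directions. In planar polygons the upper bounds extend to transport around obstacles if the meshes are graded. For no fixed degree does adaptive bisection give a quadratically convergent primal cost for all such data. For affine elements it cannot improve on first order for a certain smooth datum with a smooth potential. On bisection meshes with $N$ elements, the primal cost attains quadratic order up to logarithms on the whole class if and only if the degree grows at least like $\log N/\log\log N$.

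**Mathematics Subject Classification.** 65N15, 65N30, 65N50, 49Q22.

**Keywords and phrases.** Optimal transport, gradient constraint, a priori error estimates, lower bounds, adaptive mesh refinement.

## 1. Introduction

### 1.1. Mass transfer with linear cost

When the cost of moving mass is proportional to distance, the optimal transport problem reduces to a pair of local variational problems. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, and let $f=f^+-f^-$ have vanishing mean. With $K(\phi)=\int_\Omega f\phi\,dx$, the optimal cost is

$$
W=\max_{|\nabla\phi|\le1}K(\phi)=\inf\Big\{\int_\Omega|p|\,dx:\ -\operatorname{div}p=f\text{ in }\Omega,\ p\cdot n=0\text{ on }\partial\Omega\Big\}.
$$

We call the maximization the primal problem and the minimization the dual problem.

Bartels and Schön [3] discretize these problems with affine Lagrange elements and first order Raviart–Thomas elements. They use the primal-dual gap to drive local bisection, aiming at the quadratic rate $N^{-2/d}$ on meshes with $N$ elements. Their a priori bounds presuppose regular solutions, and they relate the reduced rates seen on uniform meshes to limited regularity.

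We address two questions that this raises. Which rates follow from assumptions on the datum alone? Can adaptivity restore the quadratic rate in general?

### 1.2. Discretization and data

Let $\mathcal T$ be a conforming, shape-regular triangulation of $\Omega$ with element diameters $h_T$. For $k\ge1$ let $\mathcal S^k(\mathcal T)$ be the space of continuous piecewise polynomials of degree $k$. Let $\mathcal{RT}^{k-1}_N(\mathcal T)$ be the Raviart–Thomas space with local shape functions $P_{k-1}^d+xP_{k-1}$ and vanishing normal component on $\partial\Omega$. Let $f_h=\Pi_hf$ be the $L^2$ projection of $f$ onto discontinuous piecewise polynomials of degree $k-1$. The primal and dual cost errors are

$$
\begin{aligned}
E^{\rm p}_k&=W-\max\big\{K(\phi_h):\ \phi_h\in\mathcal S^k(\mathcal T),\ |\nabla\phi_h|\le1\big\},\\
E^{\rm d}_k&=\Big|W-\min\Big\{\int_\Omega|p_h|\,dx:\ p_h\in\mathcal{RT}^{k-1}_N(\mathcal T),\ -\operatorname{div}p_h=f_h\Big\}\Big|.
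\end{aligned}
$$

For the discrete solutions in $\mathcal S^k(\mathcal T)\times\mathcal{RT}_N^k(\mathcal T)$, the gap $\int_\Omega|p_h|-p_h\cdot\nabla\phi_h\,dx$ is at most $E^{\rm p}_k+E^{\rm d}_{k+1}$. The case $k=1$ is the pair used in [3].

We fix a compact set $S\subset\Omega$ and two disjoint, nonempty, open Lipschitz sets $\Omega_\pm\subset S$, whose closures may touch. We consider two classes of data with vanishing mean:

$$
\begin{aligned}
\mathcal F&=\{f:\ 0\le\pm f\le1\text{ in }\Omega_\pm,\ f=0\text{ elsewhere}\},\\
\mathcal B&=\{f\in BV(\mathbb R^d):\ \operatorname{supp}f\subset S,\ |Df|(\mathbb R^d)\le1\}.
\end{aligned}
$$

Functions in $\mathcal F$ are merely measurable, and no positive lower bounds are imposed. If $S$ is convex, mass moves along straight lines. Otherwise the boundary of $\Omega$ may act as an obstacle.

### 1.3. Convergence rates

**Theorem 1.1** (Upper bounds). *Let $f\in\mathcal F$ and $\Lambda=|\log h|$, or let $f\in\mathcal B$ and $\Lambda=1$.*

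*(i) Assume that $S$ is convex. There are $c,C>0$, independent of $f$, $h$ and $k$, such that*

$$
E^{\rm p}_k\le Ck^C\,h^{\frac{2k}{k+1}}\Lambda,\qquad E^{\rm d}_k\le Ck^C\,h^{\frac{2k}{k+1}}\Lambda^2 \tag{1.1}
$$

*whenever $h_T\le h$ for all $T\in\mathcal T$ and $kh\le c$.*

*(ii) Assume that $d=2$, and let $r(x)$ be the minimum of $1$ and the distance from $x$ to the corners of $\Omega$. Then (1.1) holds without convexity of $S$, with $c$ and $C$ depending on $k$, provided that $h\le c$ and*

$$
h_T\le h\max_{x\in T}r(x)^{3/4}\quad\text{for all }T\in\mathcal T. \tag{1.2}
$$

Bisection produces meshes that satisfy (1.2) and have $O(h^{-2})$ elements. For the elements of [3] the theorem gives order $1$ for the primal cost and order $4/3$ for the dual cost.

### 1.4. Sharpness and limits of adaptivity

We call a family $\mathbb T$ of triangulations *standard* if it is uniformly shape-regular and its face normals form a finite set. The family of all meshes obtained from a suitably labelled initial mesh by newest vertex bisection is standard, because up to translation and dilation only finitely many simplices occur, cf. [16].

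**Theorem 1.2** (Lower bounds). *Let $S$ be convex, let $\mathbb T$ be standard, and let $\mathcal T\in\mathbb T$.*

*(i) For all $k\ge1$ and $\kappa>0$ there is $c>0$ such that, if $\kappa h\le h_T\le h\le c$ for all $T\in\mathcal T$, then*

$$
\sup_{f\in\mathcal F}E^{\rm p}_k\ge c\,h^{\frac{2k}{k+1}},\qquad\sup_{f\in\mathcal F}E^{\rm d}_k\ge c\,h^{\frac{2k}{k+1}}.
$$

*(ii) There are $c>0$ and one continuous $f\in\mathcal F$, with an optimal potential in $C^2(\overline\Omega)$, such that*

$$
E^{\rm p}_k\ge c\,N^{-\frac{2k}{dk+d-1}}(\log N)^{-10}
$$

*whenever $N$ is sufficiently large, $\#\mathcal T\le N$ and $k\le c\log N$.*

*(iii) There are $c>0$ and one smooth $f\in\mathcal F$, with a smooth optimal potential, such that $E^{\rm p}_1\ge c\,(\#\mathcal T)^{-1/d}$ for every $\mathcal T\in\mathbb T$.*

In (ii) and (iii) the mesh may be chosen with full knowledge of the solution. These bounds therefore apply to every marking strategy and to every reliable estimator of the primal cost error. For the datum in (iii), uniform refinement already gives the best possible order.

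**Corollary 1.3** (Degree needed for the quadratic rate). *Let $S$ be convex, let $\mathbb T$ be the family of newest vertex bisection meshes, and let $k(N)\ge1$ be integers. There is $M$ such that*

$$
\sup_{f\in\mathcal F}\ \min_{\mathcal T\in\mathbb T,\ \#\mathcal T\le N}E^{\rm p}_{k(N)}\le N^{-2/d}(\log N)^M\quad\text{for all large }N
$$

*if and only if $\liminf_{N\to\infty}k(N)\log\log N/\log N>0$. In that case uniform refinement suffices.*

We do not determine the exact adaptive exponent for $k\ge2$, and for $k\ge2$ we do not claim that (1.1) is sharp on $\mathcal B$. Data that reach $\partial\Omega$, and obstacles in dimension $d\ge3$, are not treated.

### 1.5. Related results and methods

Convergence of the lowest order dual discretization, without a rate, is due to Barrett and Prigozhin [2]. Finite element computations for the primal problem appear in [4], and first order convergence of a flux scheme for singular data is observed numerically in [14]. Rates for strongly convex problems with gradient constraints are obtained in [1] under regularity assumptions on a dual solution. Ishida and Lavenant [11] prove order $1/2$ without regularity assumptions for a finite difference scheme in dynamic transport with superlinear costs. We are not aware of published sharp rates for the discretizations above.

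Corollary 3.3 of [3] asserts up to quadratic convergence of the affine primal method for regular potentials on right-angled meshes. It relies on nodal interpolation not increasing $\|\nabla\phi\|_{L^\infty}$. This fails for the Euclidean norm: the interpolant of $|x|$ on the triangle with vertices $0,e_1,e_2$ has gradient $(1,1)$. By Theorem 1.2(iii) the conclusion fails as well. The experiments in [3] concern particular data and are not contradicted by our lower bounds.

The exponent in (1.1) results from two quadratic effects. Mollification at scale $\varepsilon$ changes the cost by about $\varepsilon^2$, although the potential is only Lipschitz. Subsequent interpolation has relative error $(h/\varepsilon)^k$, but only the square of this error is lost. The reason is that averaging creates slack in the constraint wherever there is something to interpolate.

Mollification followed by discretization is a standard tool for total variation problems, e.g. [17]. There a fractional rate caused by misalignment with the grid was proved by Caillaud and Chambolle [8]. We use the Lipschitz estimate for ray directions from [7], mollifiers with variable radius as in [10, 12], and inward shifts as in [9]. The role of a logarithmic degree resembles that for the Helmholtz equation [13].

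### 1.6. Outline

Section 2 collects tools for interpolation and mollification. Section 3 contains the two estimates that replace regularity theory. Theorem 1.1 is proved in Sections 4 and 5, and Theorem 1.2 and Corollary 1.3 in Section 6. Appendix A bounds the Raviart–Thomas interpolant in terms of the degree.

## 2. Preliminaries

Constants $c,C>0$ may depend on $\Omega$, $S$, $\Omega_\pm$ and the shape regularity. Unless stated otherwise, they do not depend on $f$, $h$ or $k$. We write $A\lesssim B$ if $A\le Ck^CB$.

### 2.1. Interpolation

Let $\mathcal I_h$ be the interpolation operator onto $\mathcal S^k(\mathcal T)$ with equispaced nodes. In barycentric coordinates its basis functions are $\prod_i\binom{k\lambda_i}{\alpha_i}$ with $|\alpha|=k$. They are bounded by $k^k/\alpha!$, so the Lebesgue constant is at most $(e(d+1))^k$. Markov's inequality gives

$$
\|\nabla\mathcal I_hv\|_{L^\infty(T)}\le C^k\|\nabla v\|_{L^\infty(T)}. \tag{2.1}
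$$

By inverse estimates, the norms of $\Pi_h$ on $L^1(T)$ and $L^\infty(T)$ are $\lesssim1$. The canonical Raviart–Thomas interpolant $\mathcal J_h$ maps $W^{1,1}_0(\Omega;\mathbb R^d)$ into $\mathcal{RT}^{k-1}_N(\mathcal T)$ and satisfies $\operatorname{div}\mathcal J_h=\Pi_h\operatorname{div}$. Appendix A shows that

$$
\|\mathcal J_hv\|_{L^\infty(T)}\lesssim h_T^{-d}\|v\|_{L^1(T)}+h_T^{1-d}\|v\cdot n\|_{L^1(\partial T)}. \tag{2.2}
$$

### 2.2. Mollification

We set

$$
m=2k+d,\qquad b(z)=(1-|z|^2)_+,\qquad\rho=c_kb^m,\qquad\int\rho\,dz=1,
$$

so that $c\le c_k\le Ck^{d/2}$. For a function or measure $\mu$ we write $\mu_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)*\mu$. In Sections 2–5 we use

$$
\varepsilon=(C_0kh)^{\frac k{k+1}},\qquad\eta=h/\varepsilon,\qquad\text{so that}\quad(C_0k\eta)^k=\varepsilon. \tag{2.3}
$$

The constant $C_0\ge3$ is fixed in Proposition 4.1. The condition $kh\le c$ makes $\varepsilon$ as small as needed, and $h\le\varepsilon$. Since $\varepsilon^2\lesssim h^{2k/(k+1)}$, we have to bound the two errors by $\varepsilon^2\Lambda$ and $\varepsilon^2\Lambda^2$.

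**Lemma 2.1** (Taylor remainder). *Let $x\in T$, and let $q$ be the Taylor polynomial of degree $k-1$ of $\mu_\varepsilon$ at $x$. With $z=(x-y)/\varepsilon$ and $C=C(d)$ we have*

$$
\|\mu_\varepsilon-q\|_{L^\infty(T)}\le(C/C_0)^k\,\varepsilon^{1-d}\int_{B_{2\varepsilon}(x)}\big(\rho(z)^{1/2}+\varepsilon\big)\,d|\mu|(y).
$$

*Proof.* On a chord of the unit ball, $b^m$ is a product of $2m$ affine factors with values in $[0,2]$ and slopes $\pm1$. Its $k$-th derivative along the chord is thus bounded by $(4m)^kb^{m-k}$. Since $b$ is $2$-Lipschitz and $m-k\ge m/2$, the Taylor remainder of $\rho$ at $z$ for increments of length at most $\eta$ is bounded by

$$
c_k(4m\eta)^k(b(z)+2\eta)^{m-k}\le(Ck\eta)^k\big(\rho(z)^{1/2}+\eta^k\big).
$$

It vanishes for $|z|\ge2$. We use (2.3) and integrate. ∎

The difference $v-v_\varepsilon$ is the divergence of an explicit field. Let

$$
\vartheta(t)=\int_{|z|>t}\rho\,dz,\qquad H(x)=-\frac{x}{|\partial B_1|\,|x|^d}\,\vartheta(|x|/\varepsilon).
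$$

Then $H$ is supported in $\overline B_\varepsilon$, and computing its flux through spheres gives

$$
-\operatorname{div}(H*v)=v-v_\varepsilon. \tag{2.4}
$$

We have $\|H\|_{L^1}\le\varepsilon$. Moreover $H=\nabla G$ with a radial function $G$ that is supported in $\overline B_\varepsilon$ and satisfies $\|G\|_{L^1}\le\varepsilon^2$. For $v\in BV(\mathbb R^d)$ it follows that $H*v=G*Dv$, and

$$
\|H*v\|_{L^1}+\varepsilon\|\nabla(H*v)\|_{L^1}\le C\varepsilon^2|Dv|(\mathbb R^d). \tag{2.5}
$$

If $v$ is bounded with compact support, then $H*v=\nabla(G*v)$ is continuous, and by (2.4) it belongs to $W^{1,2}$.

### 2.3. Transport paths

The admissible potentials are the $1$-Lipschitz functions for the length distance $\operatorname{dist}_\Omega$ in $\overline\Omega$. We use the following form of Kantorovich duality, cf. [6] and [15, Ch. 4]. There is a finite measure $\gamma$ on shortest paths in $\overline\Omega$ whose starting points and end points have the distributions $f^+dx$ and $f^-dx$. Every maximizer of $K$ decreases with unit speed along $\gamma$-almost every path.

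Let $\sigma$ be the superposition of the arclength measures of these paths. Let $p$ be the corresponding superposition of their negative unit tangents. Then

$$
|p|\le\sigma,\qquad\sigma(\overline\Omega)=W\le C,\qquad-\operatorname{div}p=f\ \text{ in }\mathbb R^d.
$$

If $S$ is convex, all paths are segments in $S$.

## 3. Consistency of mollification

For $f\in\mathcal F$ we set $\ell(x)=\operatorname{dist}(x,\partial\Omega_+\cup\partial\Omega_-)$. The only property of $\Omega_\pm$ that we need is

$$
|\{x\in\Omega:\ \ell(x)\le t\}|\le Ct\quad\text{for }t>0. \tag{3.1}
$$

### 3.1. The potential

We first select a maximizer $\phi$. If $f\in\mathcal F$, we replace a given maximizer by

$$
x\mapsto\min_{y\in\overline\Omega\setminus\Omega_+}\phi(y)+\operatorname{dist}_\Omega(x,y).
$$

This function is admissible, is not smaller than $\phi$ in $\Omega_+$, and equals $\phi$ elsewhere. It is therefore a maximizer. We lower it in $\Omega_-$ in the symmetric way. Afterwards every $x\in\Omega_+$ is the starting point of a segment of length $\ell(x)$ along which $\phi$ decreases with unit slope. The same holds for $-\phi$ in $\Omega_-$.

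If $S$ is convex, then for both data classes we also replace $\phi$ outside $S$ by a $1$-Lipschitz extension of $\phi|_S$ to $\mathbb R^d$.

**Lemma 3.1** (Second order consistency). *We have*

$$
\Big|\int f(\phi-\phi_\varepsilon)\,dx\Big|+\Big|\int(f-f_h)\phi\,dx\Big|\lesssim\varepsilon^2\Lambda.
$$

*Proof.* If $v\in BV(\mathbb R^d)$ is supported in $S$, then (2.4) and (2.5) give

$$
\Big|\int v(\phi-\phi_\varepsilon)\,dx\Big|=\Big|\int(H*v)\cdot\nabla\phi\,dx\Big|\le C\varepsilon^2|Dv|(\mathbb R^d). \tag{3.2}
$$

For $f\in\mathcal B$ this bounds the first term. With the elementwise mean $\bar f$ of $f$, the second term equals $|\int(f-\bar f)(\phi-\Pi_h\phi)\,dx|\lesssim h^2$.

Let $f\in\mathcal F$. Take $x\in\Omega_+$ with $\ell=\ell(x)\ge\varepsilon$, and let $y$ be the end point of its segment. For $|v|\le\varepsilon$ we have

$$
\phi(x+v)\le\phi(y)+|x+v-y|\le\phi(x)+\frac{v\cdot(x-y)}\ell+\frac{|v|^2}{2\ell}.
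$$

Averaging gives $\phi_\varepsilon-\phi\le\varepsilon^2/(2\ell)$ at $x$, and hence $|\phi-\phi_\varepsilon|\le\phi-\phi_\varepsilon+\varepsilon^2/\ell$.

The cut-off $\chi=1_{\Omega_+}\min\{1,(\ell/\varepsilon-1)_+\}$ has total variation at most $C$ by (3.1). Using (3.2), and (3.1) on dyadic layers, we find

$$
\int\chi|\phi-\phi_\varepsilon|\,dx\le C\varepsilon^2+\varepsilon^2\int_{\Omega_+\cap\{\ell\ge\varepsilon\}}\frac{dx}\ell\le C\varepsilon^2\Lambda.
$$

The set $\Omega_-$ is treated alike. The layer $\{\ell\le2\varepsilon\}$ has measure at most $C\varepsilon$, and $|\phi-\phi_\varepsilon|\le\varepsilon$ there. So the $L^1$ norm of $\phi-\phi_\varepsilon$ on the $\varepsilon$-neighborhood of $\Omega_+\cup\Omega_-$ is at most $C\varepsilon^2\Lambda$. This bounds the first term.

For the second term we write

$$
\int(f-f_h)\phi\,dx=\int f\,(1-\Pi_h)(\phi-\phi_\varepsilon)\,dx+\int f\,(1-\Pi_h)\phi_\varepsilon\,dx.
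$$

The first integral is $\lesssim\varepsilon^2\Lambda$ by the local $L^1$ stability of $\Pi_h$. On elements that meet $S$, Lemma 2.1 with $\mu=\phi-\phi(x)$ gives $|(1-\Pi_h)\phi_\varepsilon|\lesssim\varepsilon^2$. ∎

### 3.2. The transport density

For $f\in\mathcal F$ the field $H*f$ is only of size $\varepsilon$. Its effect on the dual cost is quadratic only where it is added to a larger flux. We therefore need to know that little mass is located where $\sigma$ is small.

**Lemma 3.2** (Nondegeneracy). *For $f\in\mathcal F$ and $0<\varrho\le\varepsilon$ we have*

$$
\int_{\{\ell\ge\varepsilon\}}\frac{|f(x)|}{\varrho^{-d}\sigma(B_\varrho(x))+\varepsilon^2}\,dx\le C|\log\varepsilon|^2.
$$

*Proof.* By symmetry we consider $\Omega_+$. There the integral is a $\gamma$-integral over paths with starting point $x$. By a dyadic decomposition, it suffices to show for $L\ge\varepsilon/4$ that the paths with $4L\le\ell(x)<8L$ contribute at most $C|\log\varepsilon|$.

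*Step 1: nearby paths stay close.* Write $\phi(x)=jL+\tau_x$ with $j\in\mathbb Z$ and $\tau_x\in[L,2L)$. The path starts with a straight segment of length $4L$. This segment contains the points

$$
X(\tau)=X_0+\tau e,\quad-2L\le\tau\le\tau_x,\qquad\text{where }|e|=1\text{ and }\phi(X(\tau))=jL+\tau.
$$

For two paths with the same $j$ and $D=X_0-X_0'$ we claim that

$$
L|e-e'|\le2|D|. \tag{3.3}
$$

This is clear if $|D|\ge L$. Otherwise $X(\pm L)$ and $X'(\pm L)$ lie in $B_{4L}(x)$, where $\phi$ is $1$-Lipschitz. Thus $|D\pm L(e+e')|\ge2L$. Adding the squares of these two inequalities yields $L|e-e'|\le|D|$.

*Step 2: bundles.* For each $j$ choose a maximal family of paths whose points $X_0$ are $\varrho/20$-separated. By (3.3), two of them satisfy $|X(\tau)-X'(\tau)|\ge\varrho/40$ for $|\tau|\le L/4$.

Let $\Delta=|X(\tau)-X'(\tau')|$ with $|\tau|,|\tau'|\le L/4$. If $\Delta\le L$, the Lipschitz bound gives $|\tau-\tau'|\le\Delta$, so that $2\Delta\ge\varrho/40$. In all cases $\Delta\ge\varrho/80$.

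The $\varrho/160$-neighborhoods of the selected segments $X([-L/4,L/4])$ are therefore disjoint. They lie in $\{\ell\le11L,\ |\phi-jL|<L/2\}$, so they are also disjoint for different $j$. Each has volume at least $cL\varrho^{d-1}$. By (3.1), the total number $n$ of selected paths is at most $C\varrho^{1-d}$.

We assign each path to a selected path with the same $j$ and nearest $X_0$. This yields $n$ bundles, within each of which $|D|\le\varrho/10$.

*Step 3: summation.* Consider a bundle of mass $\mu$, and let $F(\tau)$ be the mass of its paths with $\tau_{x'}\ge\tau$. Let $x$ be a starting point in the bundle. By (3.3), every path in the bundle with $\tau_{x'}\ge\tau_x$ satisfies $|X'(\tau_x)-x|\le5|D|\le\varrho/2$. It thus has length at least $\varrho/2$ in $B_\varrho(x)$. Consequently

$$
\sigma(B_\varrho(x))\ge\tfrac\varrho2F(\tau_x).
$$

The paths with $F(\tau_x)\le u$ have mass at most $u$. The bundle therefore contributes at most

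$$
\int_0^\mu\frac{du}{\frac12\varrho^{1-d}u+\varepsilon^2}=2\varrho^{d-1}\log\Big(1+\frac{\mu\varrho^{1-d}}{2\varepsilon^2}\Big)\le4\varrho^{d-1}|\log\varepsilon|+\mu.
$$

Summing over the $n$ bundles gives $C|\log\varepsilon|$. ∎

## 4. A priori error estimates

### 4.1. Estimate for the primal cost

**Proposition 4.1** (Convergence rate I). *If $S$ is convex, then $E^{\rm p}_k\lesssim\varepsilon^2\Lambda$.*

*Proof.* Fix $x\in T$ and set $g=\nabla\phi_\varepsilon(x)$. The local variance of $\nabla\phi$ is bounded by the slack in the constraint:

$$
V=\big(|\nabla\phi-g|^2\big)_\varepsilon(x)\le1-|g|^2.
$$

Let $Q$ be the Taylor polynomial of degree $k$ of $\phi_\varepsilon$ at $x$. Lemma 2.1 with $\mu=\nabla\phi-g$ and the Cauchy–Schwarz inequality give

$$
\|\nabla(\phi_\varepsilon-Q)\|_{L^\infty(T)}\le(C/C_0)^k\big(\varepsilon V^{1/2}+\varepsilon^2\big).
$$

We have $\nabla\mathcal I_h\phi_\varepsilon(x)-g=\nabla\mathcal I_h(\phi_\varepsilon-Q)(x)$. We fix $C_0$ so large that $(C/C_0)^k$ compensates the constant in (2.1). Then

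$$
|\nabla\mathcal I_h\phi_\varepsilon(x)-g|\le\varepsilon V^{1/2}+\varepsilon^2. \tag{4.1}
$$

Since $|g|^2+V\le1$, it follows that

$$
|\nabla\mathcal I_h\phi_\varepsilon(x)|\le|g|+\varepsilon V^{1/2}+\varepsilon^2\le(1+\varepsilon^2)^{1/2}+\varepsilon^2\le1+2\varepsilon^2.
$$

Hence $\psi_h=\mathcal I_h\phi_\varepsilon/(1+2\varepsilon^2)$ is admissible. By (4.1) we also have $|\mathcal I_h\phi_\varepsilon-\phi_\varepsilon|\le2h\varepsilon\le2\varepsilon^2$. Therefore

$$
W-K(\psi_h)\le\int f(\phi-\phi_\varepsilon)\,dx+C\varepsilon^2,
$$

and Lemma 3.1 finishes the proof. ∎

### 4.2. Estimate for the dual cost

The main step does not use convexity of $S$.

**Lemma 4.2** (Comparison flux). *Let $P\in C^1_c(\Omega;\mathbb R^d)$ satisfy $-\operatorname{div}P=f_\varepsilon$. Assume that there are functions $s>0$ and $\widehat\sigma\ge0$ on $\Omega$ such that*

*(a) $|P|\le s$, $\int_\Omega s\,dx\le W+C\varepsilon^2$, and $\int_\Omega\widehat\sigma\,dx\le C$;*

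*(b) $2s\ge\sigma_\varepsilon+\varepsilon^2$ within distance $\varepsilon$ of $S$;*

*(c) $|\mathcal J_hP-P|\lesssim\varepsilon(s\widehat\sigma)^{1/2}+\varepsilon^2\widehat\sigma$.*

*Then $E^{\rm d}_k\lesssim\varepsilon^2\Lambda^2$.*

*Proof.* Let $R=H*f$ and $p_h=\mathcal J_h(P+R)$. By (2.4) we have $-\operatorname{div}p_h=f_h$. We call a field *small* if it can be written as $v_1+v_2$ with

$$
\int_\Omega\frac{|v_1|^2}s+|v_2|\,dx\lesssim\varepsilon^2\Lambda^2.
$$

By (a) and (c), $\mathcal J_hP-P$ is small.

*Step 1: $\mathcal J_hR$ is small.* If $f\in\mathcal B$, then (2.2), the trace inequality and (2.5) give

$$
\|\mathcal J_hR\|_{L^1}\lesssim\|R\|_{L^1}+h\|\nabla R\|_{L^1}\le C\varepsilon^2.
$$

Let $f\in\mathcal F$. For $x\in T$, almost every $y$, and $z=(x-y)/\varepsilon$, we have

$$
h_T^{-d}\|H(\cdot-y)\|_{L^1(T)}+h_T^{1-d}\|H(\cdot-y)\cdot n\|_{L^1(\partial T)}\le C|x-y|^{1-d}\vartheta(|z|-\eta).
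$$

This is immediate if $|x-y|\ge2h_T$. Otherwise we use that $\int_T|x'-y|^{1-d}dx'\le Ch_T$, and that the integral of $|(x'-y)\cdot n|\,|x'-y|^{-d}$ over a face is a solid angle.

Distinguishing the cases $b(z)\ge k\eta$ and $b(z)<k\eta$, we find

$$
\vartheta(|z|-\eta)\le Cc_k(b(z)+2\eta)^m\lesssim\rho(z)+(3k\eta)^m\le\rho(z)+\varepsilon^2.
$$

Now (2.2) yields

$$
|\mathcal J_hR(x)|\lesssim\varepsilon\int_{B_2}|z|^{1-d}\big(\rho(z)+\varepsilon^2\big)|f(x-\varepsilon z)|\,dz.
$$

The contributions of the summand $\varepsilon^2$ and of $f1_{\{\ell<\varepsilon\}}$ have $L^1$ norm $\lesssim\varepsilon^2$, the latter by (3.1). With $f_1=f1_{\{\ell\ge\varepsilon\}}$, what remains is

$$
q(x)=\varepsilon\int_{B_1}|z|^{1-d}\rho(z)|f_1(x-\varepsilon z)|\,dz.
$$

Since $|f_1|\le1$, the Cauchy–Schwarz inequality gives

$$
q(x)^2\le C\varepsilon^2\int_{B_1}|z|^{1-d}\rho(z)^2|f_1(x-\varepsilon z)|\,dz.
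$$

Let $y=x-\varepsilon z\in S$ and $\varrho=\varepsilon b(z)/(4m)$. For $y'\in B_\varrho(y)$ we have $\rho((x-y')/\varepsilon)\ge\rho(z)/2$. Because $\rho(z)(b(z)/4m)^d\le C$, assumption (b) implies

$$
s(x)\ge c\,\rho(z)\Big(\frac{b(z)}{4m}\Big)^d\big(\varrho^{-d}\sigma(B_\varrho(y))+\varepsilon^2\big).
$$

We integrate in $x$ for fixed $z$ and apply Lemma 3.2. As $m\ge d$, this gives

$$
\int_\Omega\frac{q^2}s\,dx\lesssim\varepsilon^2\Lambda^2\int_{B_1}|z|^{1-d}\rho(z)b(z)^{-d}\,dz\lesssim\varepsilon^2\Lambda^2.
$$

*Step 2: the cost of $p_h$.* For vectors with $|g|\le1$ and $|P|\le s$, the inequality $|u|\le(|u|^2+s^2)/(2s)$ yields

$$
|P+v|-(P+v)\cdot g\le\frac{|P+v-sg|^2+s^2(1-|g|^2)}{2s}\le2(s-P\cdot g)+\frac{|v|^2}s.
$$

The left-hand side is $2$-Lipschitz in $v$. We take $g=\nabla\phi$ and use that $p_h-P=v_1+v_2$ is small:

$$
\int_\Omega|p_h|-f_h\phi\,dx\le2\int_\Omega s-P\cdot\nabla\phi\,dx+\int_\Omega\frac{|v_1|^2}s+2|v_2|\,dx.
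$$

We have $\int P\cdot\nabla\phi\,dx=\int f\phi_\varepsilon\,dx$. By (a) and Lemma 3.1, the right-hand side is $\lesssim\varepsilon^2\Lambda^2$. Every admissible discrete flux has cost at least $\int f_h\phi\,dx$, and by Lemma 3.1 this number differs from $W$ by $\lesssim\varepsilon^2\Lambda$. ∎

**Proposition 4.3** (Convergence rate II). *If $S$ is convex, then $E^{\rm d}_k\lesssim\varepsilon^2\Lambda^2$.*

*Proof.* We take

$$
P=p_\varepsilon,\qquad s=\sigma_\varepsilon+\varepsilon^2,\qquad\widehat\sigma(x)=\varepsilon^{-d}\sigma(B_{2\varepsilon}(x)).
$$

Since $p$ is supported in $S$, the field $P$ has compact support in $\Omega$. Conditions (a) and (b) are clear. The operator $\mathcal J_h$ reproduces $P_{k-1}^d$, so (c) follows from (2.2), Lemma 2.1 and the Cauchy–Schwarz inequality. ∎

Propositions 4.1 and 4.3 prove Theorem 1.1(i).

## 5. Obstacles and graded meshes

In this section $d=2$, condition (1.2) holds, and constants may depend on $k$. We let the mollification radius shrink towards the corners.

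### 5.1. Variable radius

Fix a neighborhood $U$ of $S$ with closure in $\Omega$. Choose $r_0\le1/4$ so that the discs of radius $4r_0$ around the corners are disjoint, avoid $U$, and meet $\Omega$ in sectors. Set

$$
\delta=\varepsilon(r^2+\varepsilon^4)^{3/8}\ \text{ where }r\le r_0,\qquad\delta=\varepsilon\ \text{ where }r\ge2r_0,
$$

and interpolate with a fixed smooth cut-off. With $\hat r=r+\varepsilon^2$, the function $\delta$ is comparable to $\varepsilon\hat r^{3/4}$, and

$$
\delta/\hat r+|\nabla\delta|\le C\varepsilon\hat r^{-1/4}\le C\varepsilon^{1/2},\qquad|D^j\delta|\le C\delta^{1-j}\quad(1\le j\le k+1). \tag{5.1}
$$

For $x\in T$, condition (1.2) gives $h_T\le h(r(x)+h_T)^{3/4}$. Hence

$$
h_T\le Ch(r(x)+h^4)^{3/4}\le C\eta\,\delta(x).
$$

With $z=(y-x)/\delta(x)$ we define

$$
\rho_\delta(x,y)=\delta(x)^{-2}\rho(z),\qquad M(x,y)=\rho_\delta(x,y)\big(\mathrm{Id}+z\,\nabla\delta(x)^{\top}\big).
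$$

Then $\int M(x,y)\,dy=\mathrm{Id}$. The average $A\psi(x)=\int\psi(x+\delta(x)z)\rho(z)\,dz$ satisfies

$$
\nabla A\psi(x)=\int M(x,y)^\top\nabla\psi(y)\,dy. \tag{5.2}
$$

By (5.1), the derivatives of order $k$ of $M$ in either variable are bounded by $C\delta(x)^{-2-k}b(z)^{m-k}$. Suppose that one variable ranges over an element on which $M$ does not vanish identically. Then the diameter of that element is at most $C\eta\delta(x)$, and $z$ varies by at most $C\eta$. As in Lemma 2.1, the remainder on that element of the Taylor polynomial of degree $k-1$ at $(x,y)$ is bounded by

$$
C\varepsilon\,\delta(x)^{-2}\big(\rho(z)^{1/2}+\varepsilon\big)1_{\{|z|<2\}}. \tag{5.3}
$$

### 5.2. Primal cost

**Proposition 5.1** (Convergence rate III). *We have $E^{\rm p}_k\le C\varepsilon^2\Lambda$.*

*Proof.* We first create slack near the corners. Let $\chi$ be a cut-off that equals $1$ on $[0,3r_0]$ and $0$ beyond $4r_0$. Let $B\ge1$ be a constant to be chosen. Define $\Psi:\overline\Omega\to\overline\Omega$ in polar coordinates around each corner by

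$$
r\mapsto\big(r-\varepsilon^2(1+B\sqrt r)\chi(r)\big)_+,
$$

and as the identity elsewhere. The function $\psi=\phi\circ\Psi$ equals $\phi$ in $U$ and is constant within distance $\varepsilon^2$ of each corner. Computing the radial and angular derivatives of $\Psi$ gives, for small $\varepsilon$,

$$
|\nabla\psi|\le1-\tfrac B2\varepsilon^2\hat r^{-1/2}+C_B\varepsilon^2.
$$

We extend $\psi$ by even reflection across the sides of $\Omega$, and by constants in the discs of radius $\varepsilon^2$ around the corners. This defines $\psi$ on $\{\operatorname{dist}(\cdot,\Omega)<c\hat r\}$. The reflections preserve the distance to the adjacent corners, so a gradient bound of the same form holds there. By (5.1), for $x\in\overline\Omega$ the extension is defined on $B_{2\delta(x)}(x)$, where it satisfies

$$
|\nabla\psi|\le\lambda(x):=1-\tfrac B4\varepsilon^2\hat r(x)^{-1/2}+C_B\varepsilon^2.
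$$

Fix $x\in T$ and set

$$
g=\int\rho_\delta(x,y)\nabla\psi\,dy,\qquad V=\int\rho_\delta(x,y)|\nabla\psi-g|^2\,dy\le\lambda(x)^2-|g|^2.
$$

By (5.2) we have $\nabla A\psi=g+\int M(\cdot,y)^\top(\nabla\psi-g)\,dy$. In particular $|\nabla A\psi(x)-g|\le|\nabla\delta(x)|V^{1/2}$. Using (5.3) in place of Lemma 2.1, the argument for (4.1) gives

$$
|\nabla(\mathcal I_hA\psi-A\psi)(x)|\le C\big(\varepsilon V^{1/2}+\varepsilon^2\big).
$$

With (5.1) we deduce

$$
|\nabla\mathcal I_hA\psi(x)|\le|g|+C\varepsilon\hat r^{-1/4}V^{1/2}+C\varepsilon^2\le\lambda(x)+C\varepsilon^2\hat r(x)^{-1/2}.
$$

Here $C$ does not depend on $B$, once $\varepsilon$ is so small that $\lambda\le2$. We choose $B\ge4C$ and obtain $|\nabla\mathcal I_hA\psi|\le1+C_B\varepsilon^2$. Near $S$ we have $A\psi=\phi_\varepsilon$, so the proof ends like that of Proposition 4.1. ∎

### 5.3. Dual cost

**Proposition 5.2** (Convergence rate IV). *We have $E^{\rm d}_k\le C\varepsilon^2\Lambda^2$.*

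*Proof.* We first move the transport paths away from the boundary. Since $\Omega$ is Lipschitz, there is a smooth field $v$ that vanishes on $U$ and satisfies

$$
B_{c\tau}(x+\tau v(x))\subset\Omega\quad\text{for }x\in\overline\Omega,\ 0<\tau\le c.
$$

Set $\Phi=\mathrm{id}+(4/c)\delta v$. By (5.1) we have $\delta\circ\Phi\le2\delta$. The closed disc with center $\Phi(x)$ and radius $\delta(\Phi(x))$ therefore lies in $\Omega$.

A shortest path in a polygon is a polygonal line whose break points are distinct corners. On a piece with direction $e$, set $a=(4/c)\partial_e(\delta v)$. The length element of the image under $\Phi$ is

$$
|e+a|\le1+e\cdot a+|a|^2/2.
$$

The linear term integrates to values of $\delta v$ at the ends of the piece. These vanish on $S$ and are $O(\varepsilon^{5/2})$ at the corners. The quadratic term is at most $C\varepsilon^2r^{-1/2}$, and $r^{-1/2}$ has a uniformly bounded integral along segments in $\overline\Omega$.

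Let $\tilde\sigma$ and $\tilde p=\omega\tilde\sigma$, $|\omega|\le1$, be the superpositions defined with the image paths. The end points have not moved, and $\hat r\circ\Phi$ is comparable to $\hat r$. Hence

$$
-\operatorname{div}\tilde p=f,\qquad\int1+|\nabla\delta|^2\,d\tilde\sigma\le W+C\varepsilon^2,\qquad\tilde\sigma\ge\sigma\text{ on }U.
$$

We define

$$
\begin{aligned}
P(y)&=\int M(x,y)\,\omega(x)\,d\tilde\sigma(x),\\
s(y)&=\varepsilon^2+\int\rho_\delta(x,y)\,\frac{1+|\omega+z(\nabla\delta\cdot\omega)|^2}2\,d\tilde\sigma(x),\\
\widehat\sigma(y)&=\int\delta(x)^{-2}1_{\{|z|<2\}}\,d\tilde\sigma(x).
\end{aligned}
$$

The field $P$ has compact support in $\Omega$. For smooth $\zeta$, (5.2) gives

$$
\int P\cdot\nabla\zeta\,dy=\int\nabla A\zeta\cdot d\tilde p=\int f\zeta_\varepsilon\,dx,
$$

so that $-\operatorname{div}P=f_\varepsilon$. Clearly $|P|\le s$ and $\int\widehat\sigma\,dy\le C$. Because $\rho$ is even,

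$$
\int_\Omega s\,dy\le\varepsilon^2|\Omega|+\int1+|\nabla\delta|^2\,d\tilde\sigma\le W+C\varepsilon^2.
$$

This is condition (a) of Lemma 4.2. The inequality $2s\ge\varepsilon^2+\int\rho_\delta(x,\cdot)\,d\tilde\sigma(x)$ gives (b). Combined with (5.3), (2.2) and the Cauchy–Schwarz inequality, it also gives (c). ∎

This completes the proof of Theorem 1.1.

**Remark 5.3.** Among the bisection descendants of an initial mesh, at most $C4^j\min\{1,(2^{-j}/h)^{8/3}\}$ elements of diameter comparable to $2^{-j}$ violate (1.2). The sum over $j$ is $O(h^{-2})$. By the closure estimate of [5], successively bisecting these elements produces a conforming mesh with $O(h^{-2})$ elements that satisfies (1.2).

## 6. Lower bounds

Let $S$ be convex and $\mathbb T$ standard. Constants may now depend on $\mathbb T$, and $\varepsilon$ denotes a wavelength that is no longer given by (2.3).

Choose balls in $\Omega_+$ and $\Omega_-$ whose centers differ by a vector that is not parallel to any face. Its direction $e$ satisfies

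$$
|n\cdot e|\ge\theta>0\quad\text{for all face normals }n. \tag{6.1}
$$

We use orthogonal coordinates $x=(t,y,\bar x)$ with $t=x\cdot e$ and $\bar x\in\mathbb R^{d-2}$. After a translation and a dilation, there is $t_0\ge2$ with

$$
\{t_0\le\pm t\le t_0+1\}\times[-4,4]^{d-1}\subset\Omega_\pm.
$$

The convex hull of these two boxes lies in $S$.

### 6.1. Rigidity across transversal faces

If a finite element function is nearly constant in direction $e$, then continuity and (6.1) force its polynomial pieces to nearly agree. We quantify this for potentials and fluxes at once.

Let $0<h_*\le L$. Let $Q$ be an axis-parallel box whose side in direction $y$ is a multiple of $L$, and assume that $Q^+=Q+B_{2h_*}\subset\Omega$. Partition $Q$ into segments $\Sigma$ of length $L$ parallel to the $y$-axis. Let $Q_*$ be the union of those segments that meet no element of diameter less than $h_*$.

**Lemma 6.1** (Rigidity). *Consider one of the pairs*

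$$
(u,w)=\big(\partial_y\phi_h,\ |1-\partial_t\phi_h|\big),\qquad(u,w)=\big(p_h\cdot e,\ |p_h-(p_h\cdot e)e|\big),
$$

*where $\phi_h\in\mathcal S^k(\mathcal T)$, or where $p_h\in\mathcal{RT}^{k-1}_N(\mathcal T)$ is divergence-free in $Q^+$. There is a function $u_*$ on $Q_*$ that is a polynomial of degree at most $k-1$ on each segment and satisfies*

$$
\|u-u_*\|_{L^1(Q_*)}\le(CL/h_*)^k\|w\|_{L^1(Q^+)}.
$$

*Proof.* We use Markov's inequality and the growth estimate

$$
\sup_{\tau B}|q|\le C^k\tau^j\,|B|^{-1}\int_B|q|\,dx, \tag{6.2}
$$

valid for balls $B$, concentric dilates $\tau B$ with $\tau\ge1$, and polynomials $q$ of degree $j\le k$. Divergence-free Raviart–Thomas fields have degree at most $k-1$. Thus in both cases $u$ has elementwise degree at most $k-1$ in $Q^+$.

Almost every segment $\Sigma\subset Q_*$ meets the mesh skeleton only in finitely many relatively interior points of faces. Let $x\in T^+\cap T^-$ be such a crossing point. Denote by $[\,\cdot\,]$ the difference of the polynomial extensions from $T^+$ and $T^-$, and set

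$$
\bar w(x)=h_*^{-d}\int_{B_{h_*}(x)}w.
$$

Each set $T^\pm\cap B_{h_*}(x)$ contains a ball of radius $ch_*$. By (6.1), every point of $B_{h_*}(x)$ is joined to the hyperplane of the face by a segment in direction $\pm e$ of length at most $h_*/\theta$. We claim that

$$
|[u]|\le C^k\bar w(x)\quad\text{on }B_{h_*}(x). \tag{6.3}
$$

In the first case, (6.2) gives $|\partial_t[\phi_h]|\le C^k\bar w(x)$ on $B_{Ch_*}(x)$. Since $[\phi_h]$ vanishes on the hyperplane, $|[\phi_h]|\le C^kh_*\bar w(x)$ on $B_{h_*}(x)$. Markov's inequality implies (6.3).

In the second case, let $v$ be the component of $[p_h]$ orthogonal to $e$. Then $|v|+h_*|\nabla v|\le C^k\bar w(x)$ on $B_{Ch_*}(x)$. On the hyperplane $[p_h]\cdot n=0$, so $|[u]|\le|v|/\theta$ there. Moreover $\partial_t[u]=-\operatorname{div}v$. Integration in $t$ gives (6.3).

By (6.2) and (6.3) we have $|[u]|\le C^k(L/h_*)^{k-1}\bar w(x)$ on all of $\Sigma$. Let $u_*$ be the polynomial that represents $u$ on the first piece of $\Sigma$. Telescoping yields

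$$
\int_\Sigma|u-u_*|\le C^kL(L/h_*)^{k-1}\sum_x\bar w(x).
$$

A subsegment of length $h_*$ meets a bounded number of elements, by shape regularity and comparison of volumes. Therefore

$$
\sum_x\bar w(x)\le Ch_*^{-1}\int_\Sigma\Big(h_*^{-d}\int_{B_{2h_*}(x')}w\Big)\,dx'.
$$

Integrating over all segments proves the lemma. ∎

### 6.2. Data with prescribed rays

Fix $\lambda\in(0,1/60]$ such that $\Omega$ lies in the slab $\{\lambda|t|\le1/2\}$. Let $\beta\in C^1(\mathbb R)$ satisfy $|\beta|,|\beta'|\le\lambda$. The equation

$$
y=\xi+t\beta(\xi)
$$

defines a $C^1$ function $\xi(t,y)$ in the slab. It satisfies $|\xi-y|\le1/2$, $\ 2/3\le\partial_y\xi\le2$, and $\partial_t\xi=-\beta(\xi)\partial_y\xi$.

The planar unit field

$$
\nu=\frac{(1,\beta(\xi),0)}{\sqrt{1+\beta(\xi)^2}}
$$

has straight integral lines and hence vanishing curl. So $\nu=\nabla\phi$ for some $\phi\in C^2(\overline\Omega)$.

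Let $\alpha(t)$ be smooth, even, and nonincreasing for $t\ge0$, with $\alpha=1/4$ on $[0,t_0]$, $\alpha=0$ beyond $t_0+1$, and $|\alpha'|\le1/2$. Let $0\le\chi\le1$ be smooth, supported in $(-3,3)^{d-1}$, and equal to $1$ on $[-2,2]^{d-1}$. We set

$$
p=\alpha(t)\chi(\xi,\bar x)\,(\partial_y\xi,-\partial_t\xi,0),\qquad f=-\operatorname{div}p=-\alpha'(t)\chi(\xi,\bar x)\,\partial_y\xi. \tag{6.4}
$$

The formula for $f$ holds because $\chi(\xi,\bar x)(\partial_y\xi,-\partial_t\xi)$ is a rotated gradient in $(t,y)$. The function $f$ is continuous and belongs to $\mathcal F$.

Since $p=|p|\nu$, every admissible $\phi_h$ satisfies

$$
K(\phi)-K(\phi_h)=\int_\Omega|p|(1-\nu\cdot\nabla\phi_h)\,dx\ge0,
$$

and the same holds for every admissible Lipschitz function. Thus $\phi$ is optimal. On $Q_0=[-3/2,3/2]^d$ we have $|p|\ge1/8$. A discrete maximizer $\phi_h$ therefore satisfies

$$
\frac12\int_{Q_0}|\nabla\phi_h-\nu|^2\,dx\le\int_{Q_0}1-\nu\cdot\nabla\phi_h\,dx\le8E^{\rm p}_k. \tag{6.5}
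$$

**Proposition 6.2** (Cost of an oscillation). *There are $c,C_1>0$, independent of $k$ and $\beta$, with the following property. Assume that $\beta(\xi)=a\sin(\xi/\varepsilon)$ on an interval $J\subset[-1,1]$, where $0<a\le\lambda\varepsilon$. Set*

$$
L=4\pi k\varepsilon,\qquad h_*=C_1La^{1/k},
$$

*and assume that $h_*\le L\le|J|/10$. Then*

$$
E^{\rm p}_k\ge c|J|a^2\qquad\text{or}\qquad\#\{T\in\mathcal T:\ h_T<h_*\}\ge\frac{c|J|}{Lh_*^{d-1}}.
$$

*Proof.* Let $J'$ be concentric with $J$, with a length that is a multiple of $L$ between $|J|/4$ and $|J|/2$. Set $Q=(-1,1)\times J'\times(-1,1)^{d-2}$. Then $Q^+\subset Q_0$. For $|t|\le3/2$, the two rays through the end points of $J$ move by at most $3a/2<|J|/20$. Hence $\xi\in J$ on $Q^+$, and

$$
|\nu-e|\le a\ \text{ on }Q^+,\qquad|\nu_y-a\sin(y/\varepsilon)|\le a^3+a^2/\varepsilon\le2\lambda a\ \text{ on }Q.
$$

Suppose that $E^{\rm p}_k<c|J|a^2$ with $c$ small. Then (6.5) gives $\|\nabla\phi_h-\nu\|_{L^1(Q)}\le\lambda a|Q|$. For $|g|\le1$ we have

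$$
0\le1-e\cdot g\le|e-\nu|^2+2(1-\nu\cdot g),
$$

so (6.5) also gives $\|1-\partial_t\phi_h\|_{L^1(Q^+)}\le Ca^2|Q|$. For large $C_1$, Lemma 6.1 yields

$$
\|\partial_y\phi_h-u_*\|_{L^1(Q_*)}\le(C/C_1)^ka|Q|\le\lambda a|Q|.
$$

Altogether $\|a\sin(y/\varepsilon)-u_*\|_{L^1(Q_*)}\le4\lambda a|Q|$.

Each segment consists of $2k$ periods, and $u_*$ does not change sign in at least $k$ of them. On each such period the integral of $|a\sin(y/\varepsilon)-u_*|$ is at least $2a\varepsilon$. The norm above is thus at least $a|Q_*|/(2\pi)$. It follows that $|Q_*|\le8\pi\lambda|Q|\le|Q|/2$.

The segments that meet a given element of diameter less than $h_*$ fill a volume of at most $CLh_*^{d-1}$. This gives the second alternative. ∎

### 6.3. Quasi-uniform meshes

*Proof of Theorem 1.2(i).* Constants may depend on $k$ and $\kappa$.

For the primal error we take $\beta(\xi)=\lambda\varepsilon\sin(\xi/\varepsilon)$ and $J=[-1,1]$. We choose $\varepsilon$ so that the length $h_*=C\varepsilon^{1+1/k}$ in Proposition 6.2 equals $\kappa h$. For small $h$ the proposition applies, and its second alternative is impossible. Hence $E^{\rm p}_k\ge c\varepsilon^2\ge ch^{2k/(k+1)}$.

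For the dual error we set $\varepsilon=h^{k/(k+1)}$. We use (6.4) with $\beta=0$ and with $\chi$ multiplied by $(2+\sin(y/\varepsilon))/3$. Then $f\in\mathcal F$ and $\phi=t$ is optimal. Let $p_h$ be a discrete minimizer, and let $(u,w)$ be the corresponding pair in Lemma 6.1. We take

$$
h_*=\kappa h,\qquad L=2\pi\varepsilon,\qquad Q=(-1,1)\times(0,y_0)\times(-1,1)^{d-2},
$$

where $y_0\in[1/2,1]$ is a multiple of $L$. Then $Q_*=Q$, and for small $h$ the field $p_h$ is divergence-free in $Q^+$.

Choose a smooth $2\pi$-periodic function $\psi$ that vanishes near $0$, is orthogonal to $P_{k-1}$ on $(0,2\pi)$, and satisfies $\int_0^{2\pi}\psi\sin=1$. Let $\zeta_0\ge0$ be a nontrivial bump function on $(-1,1)^{d-2}$, and set

$$
\zeta=\psi(y/\varepsilon)1_{(0,y_0)}(y)\,\zeta_0(\bar x),\qquad v=\min\{2,(t+1)_+\}\,\zeta.
$$

We have $\int fv\,dx=\int_Q(p\cdot e)\zeta\,dx\ge c$ and $|\int(f-f_h)v\,dx|\le Ch/\varepsilon$. Since $\zeta$ is orthogonal to $u_*$ on each segment, for small $h$ we obtain

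$$
c\le\int_\Omega p_h\cdot\nabla v\,dx\le\int_Q(u-u_*)\zeta\,dx+\frac C\varepsilon\|w\|_{L^1(\Omega)}\le C\Big(\frac{\varepsilon^k}{h^k}+\frac1\varepsilon\Big)\|w\|_{L^1(\Omega)}.
$$

As $(\varepsilon/h)^k=1/\varepsilon$, this means $\|w\|_{L^1(\Omega)}\ge c\varepsilon$.

Let $D=\int_\Omega|p_h|\,dx$. We may assume that $D\le W+1$. From $w^2\le2|p_h|(|p_h|-p_h\cdot e)$ we deduce

$$
c\varepsilon^2\le\|w\|_{L^1(\Omega)}^2\le2D\Big(D-\int_\Omega f_ht\,dx\Big).
$$

If $k\ge2$, then $\int f_ht\,dx=W$. If $k=1$, the two numbers differ by at most $Ch^2\|\nabla f\|_{L^\infty}\le C\varepsilon^3$. In both cases $D-W\ge c\varepsilon^2$. ∎

### 6.4. Locally refined meshes

*Proof of Theorem 1.2(ii).* We place all wavelengths in one datum. Let $J_j$ be the middle half of $(1/(j+1),1/j)$. Let $\chi_j$ be a cut-off that is supported in the latter interval, equals $1$ on $J_j$, and satisfies $|\chi_j'|\le Cj^2$. Set

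$$
\beta(\xi)=\sum_{j\ge j_0}\frac{2^{-j}}j\,\chi_j(\xi)\sin(2^j\xi).
$$

The summands have disjoint supports and their $C^1$ norms tend to zero. Thus $\beta\in C^1(\mathbb R)$, and $|\beta|,|\beta'|\le\lambda$ if $j_0$ is large. Let $f$ be given by (6.4).

Given $N$ and $k\le c\log N$, choose $\varepsilon=2^{-j}$ with

$$
\omega/2<\varepsilon\le\omega:=N^{-\frac k{dk+d-1}}(\log N)^{-3}.
$$

Then $j$ is comparable to $\log N$, uniformly in $k$, and $\varepsilon\le N^{-1/(2d)}$. We apply Proposition 6.2 with $J=J_j$ and $a=\varepsilon/j$. For large $N$ we have $a\le\lambda\varepsilon$ and $L\le|J|/10$. Moreover $h_*/L\le C_1N^{-1/(2dk)}\le1$ if $c$ is small.

The second alternative would give

$$
N\ge\frac{c\,j^{-2}}{k^d\,\varepsilon^{d+(d-1)/k}}\ge cN(\log N)^{2d-2},
$$

which is false for large $N$. Hence $E^{\rm p}_k\ge cj^{-4}\varepsilon^2$, which is the assertion. ∎

*Proof of Corollary 1.3.* Assume that $k(N)\ge c\log N/\log\log N$. Since $E^{\rm p}_k$ is nonincreasing in $k$, we may also assume that $k(N)\le\log N$. Uniform refinement gives $h\le CN^{-1/d}$, and $N^{1/(k+1)}$ is bounded by a power of $\log N$. Theorem 1.1(i) yields the asserted bound.

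Conversely, assume that the bound holds. For each large $N$, either $k(N)>c\log N$, or Theorem 1.2(ii) applies and gives

$$
\frac{2(d-1)}{d\,(d\,k(N)+d-1)}\,\log N\le(M+11)\log\log N.
$$

In both cases $k(N)\ge c\log N/\log\log N$. ∎

### 6.5. Affine elements

For $k=1$ a partial Legendre transform gives the exact adaptive order.

*Proof of Theorem 1.2(iii).* Let $R=4/\lambda$, and choose a smooth $\beta$ as in Section 6.2 with $\beta(\xi)=\xi/R$ for $|\xi|\le2$. Then $f$ and $\phi$ are smooth, and up to a constant

$$
\phi=\sqrt{(t+R)^2+y^2}\quad\text{on }Q_0.
$$

Let $\phi_h$ be a discrete maximizer, $v=\phi-\phi_h$, and $E=E^{\rm p}_1$. We may assume that $E$ is small. Since $|\nabla v|\le2$, (6.5) and Morrey's inequality then show that $v$ has small oscillation on $Q_0$.

For $(t,\bar x)\in[-1,1]^{d-1}$ and $|s|\le s_0$ we define

$$
\mu=\min_{|y|\le1}(\phi-sy),\qquad\mu_h=\min_{|y|\le1}(\phi_h-sy).
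$$

We fix $s_0$ so small that the derivative of $\sqrt{1-s^2}$ has modulus at most $\theta/2$ and that

$$
Y=(t+R)s/\sqrt{1-s^2}\in[-1/2,1/2].
$$

The first minimum is attained at $Y$, and

$$
\mu=(t+R)\sqrt{1-s^2},\qquad\phi-sy-\mu\ge c(y-Y)^2. \tag{6.6}
$$

Because $v$ has small oscillation, the second minimum is attained only in $(-1,1)$.

*Step 1: a lower bound on each segment.* For almost every $(t,\bar x)$, the segment $|y|\le1$ meets the skeleton in finitely many points $y_i$, at which it crosses a face transversally in its relative interior. Let $n(t,\bar x)$ be their number. Locally each $y_i$ is affine in $t$, and $|\partial_ty_i|\ge\theta$ by (6.1).

Up to finitely many points, $(-s_0,s_0)$ splits into at most $n(t,\bar x)$ intervals $I_i$ on which $y_i$ is the unique minimizer. Let $g^\pm$ be the gradients of $\phi_h$ on the two sides of $y_i$. For $s\in I_i$ we have $g^-_y\le s\le g^+_y$, and for both signs

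$$
\partial_t\mu_h=g^\pm_t+(g^\pm_y-s)\,\partial_ty_i.
$$

Let $g$ be the convex combination of $g^\pm$ with $g_y=s$. Then $\partial_t\mu_h=g_t\le\sqrt{1-s^2}$.

So $\partial_t(\mu-\mu_h)$ is nonnegative, and on $I_i$ its derivative in $s$ has constant sign and modulus at least $\theta/2$. Consequently

$$
\int_{-s_0}^{s_0}\partial_t(\mu-\mu_h)\,ds\ge\frac\theta4\sum_i|I_i|^2\ge\frac c{n(t,\bar x)}. \tag{6.7}
$$

*Step 2: comparison with the error.* Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function, in the variable $y$, of $1_{[-1,1]}\partial_yv$. We have

$$
\mu-\mu_h=\max_{|y|\le1}\big(v-(\phi-sy-\mu)\big),\qquad v(y)-v(Y)\le|y-Y|\,\mathcal M(Y).
$$

With (6.6) it follows that

$$
v(t,Y,\bar x)\le\mu-\mu_h\le v(t,Y,\bar x)+C\mathcal M(t,Y,\bar x)^2.
$$

By (6.5) there is $t_1\in(0,1)$ at which the integral of $|\partial_yv|^2$ over $[-1,1]^{d-1}$ is at most $CE$. We use the upper bound at $t_1$ and the lower bound at $-1$. The curves $t\mapsto(t,Y,\bar x)$ are rays, so for almost every $(s,\bar x)$,

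$$
\int_{-1}^{t_1}\partial_t(\mu-\mu_h)\,dt\le C\int_{-1}^{t_1}(1-\nu\cdot\nabla\phi_h)(t,Y,\bar x)\,dt+C\mathcal M(t_1,Y,\bar x)^2.
$$

We integrate in $s$ and $\bar x$ and note that $\partial_sY\ge1$. With (6.5), the $L^2$ maximal inequality and (6.7), we obtain

$$
\int_Z\frac{dt\,d\bar x}{n(t,\bar x)}\le CE,\qquad Z=(-1,0)\times(-1,1)^{d-2}.
$$

*Step 3: counting faces.* The integral of $n$ over $Z$ is at most the total area of all faces. By Hölder's inequality this area is bounded by

$$
C\sum_{T\in\mathcal T}h_T^{d-1}\le C(\#\mathcal T)^{1/d}.
$$

The Cauchy–Schwarz inequality now gives $|Z|^2\le CE\,(\#\mathcal T)^{1/d}$. ∎

## Appendix A. Stability of the Raviart–Thomas interpolant

We prove (2.2). By the Piola transform it suffices to consider $T=\{x_i\ge0,\ \sum_ix_i\le1\}$ and

$$
\|v\|_{L^1(T)}+\|v\cdot n\|_{L^1(\partial T)}=1.
$$

Let $s$ be a polynomial of degree at most $k$. Markov's inequality gives $\|\nabla s\|_{L^\infty}\le Ck^2\|s\|_{L^\infty}$. Hence $|s|\ge\|s\|_{L^\infty}/2$ on a ball in $T$ of radius $ck^{-2}$, and therefore

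$$
\|s\|^2_{L^\infty(T)}\lesssim\int_Tx_is^2\,dx\le\|s\|_{L^2(T)}^2.
$$

The $L^\infty$ and $L^2$ norms on faces are comparable in the same way.

The interpolant $q=\mathcal J_hv$ has the same normal moments as $v$ against $P_{k-1}$ on each face, and the same interior moments against $P_{k-2}^d$. Testing the face moments with $q\cdot n$ gives $\|q\cdot n\|_{L^\infty(\partial T)}\lesssim1$. The identity

$$
\|\operatorname{div}q\|_{L^2(T)}^2=\int_{\partial T}v\cdot n\,\operatorname{div}q-\int_Tv\cdot\nabla\operatorname{div}q
$$

gives $\|\operatorname{div}q\|_{L^\infty(T)}\lesssim1$.

By Euler's identity, $q-x\operatorname{div}q/(d+k-1)$ belongs to $P_{k-1}^d$. We may therefore write

$$
q_i=g_i+x_is_i+\frac{x_i\operatorname{div}q}{d+k-1},
$$

where $g_i=q_i|_{x_i=0}$ does not depend on $x_i$ and $s_i\in P_{k-2}$. Up to sign, $g_i$ is a normal trace, so $\|g_i\|_{L^\infty(T)}\lesssim1$. Testing the interior moments with $s_i$ yields

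$$
\|s_i\|^2_{L^\infty(T)}\lesssim\int_Tx_is_i^2\,dx=\int_T\Big(v_i-g_i-\frac{x_i\operatorname{div}q}{d+k-1}\Big)s_i\,dx\lesssim\|s_i\|_{L^\infty(T)}.
$$

Thus $\|q\|_{L^\infty(T)}\lesssim1$. ∎
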